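# A Short Proof of the Sharper Bounds for Proximal Gradient Algorithms with Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamadouche, Wu, Wallace and Mota bounded the suboptimality of the proximal gradient algorithm under arbitrary errors in the gradient and in the proximal step. We give a short, self-contained proof of their main theorem that keeps every term. After the gradient error is absorbed into the smooth function, the two halves of an iteration satisfy two inequalities whose sum is the required estimate. The same sum gives their bound for the accelerated algorithm, as well as explicit bounds that imply those of Schmidt, Le Roux and Bach.

## 1. Introduction

Regularized estimation, image reconstruction and constrained control all lead to *composite problems*

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x):=g(x)+h(x), \tag{1.1}
$$

with $g$ smooth and $h$ possibly nonsmooth. Proximal gradient algorithms alternate between a gradient step on $g$ and a proximal step on $h$. In practice, the first is affected by rounding and the second is often left to an inner solver that stops early. Hamadouche, Wu, Wallace and Mota [1] gave a bound that records the signed contribution of each such error. This paper concerns the proof of that bound.

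### 1.1. Problem statement

Fix a stepsize $s>0$, let $\|\cdot\|$ be the Euclidean norm, and write

$$
d(a,b):=\frac1{2s}\|a-b\|^2 .
$$

Iteration $k\ge0$ starts from a point $y^k$. With a gradient error $\epsilon_1^k\in\mathbb R^n$, define

$$
w^k:=y^k-s\big(\nabla g(y^k)+\epsilon_1^k\big),\qquad
\overline x^{k+1}:=\operatorname{prox}_{sh}(w^k)=\arg\min_z\,\{h(z)+d(z,w^k)\}. \tag{1.2}
$$

With a proximal error $\epsilon_2^k\ge0$, the next iterate is any $x^{k+1}$ such that

$$
h(x^{k+1})+d(x^{k+1},w^k)\le h(\overline x^{k+1})+d(\overline x^{k+1},w^k)+\epsilon_2^k . \tag{1.3}
$$

The *basic* algorithm takes $y^k=x^k$. The *accelerated* algorithm takes $y^0=x^0$ and

$$
y^k=x^k+\frac{\alpha_{k-1}-1}{\alpha_k}(x^k-x^{k-1}),\qquad k\ge1, \tag{1.4}
$$

for given parameters $\alpha_k$. We want to bound the function values without any restriction on the errors.

### 1.2. Our approach

The proof in [1] merges the two halves of an iteration into a quadratic surrogate of $f$. Most of its length goes into constructing the surrogate and converting it back into $f$, with the gradient error carried through each step.

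We keep the halves apart. A gradient error is the exact gradient of a linear function, so we add that function to $g$. We then compare both halves with the same quadratic $d(\cdot,w^k)$, subtracting it from the smooth part and adding it to $h$. In this form the estimates simply locate the extremum of a convex or concave function, and the quadratic cancels when they are added. Only one square is expanded, at the end, to put the result in the notation of [1].

### 1.3. Contributions

- We prove the main theorem of [1], its Theorem 1, at full strength. The whole argument is in Sections 4.1 and 4.2. It needs no surrogate, no subdifferential calculus and no imported lemma.
- The same one-step inequality gives the accelerated counterpart, Theorem 4 of [1], under a weaker condition on $\alpha_k$.
- We deduce bounds that depend only on the initial distance and the sizes of the errors. This step avoids both the quasi-Fejér theorems of [1] and the lemma on recursive sequences of [2].

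### 1.4. Organization

Section 2 describes earlier proofs and the ideas we borrow. Section 3 states the results, Section 4 proves them, and Section 5 concludes. The appendices discuss the normalization of $\epsilon_2^k$ and random errors; the main proofs do not use them. All numbering of, and comments on, [1] refer to its arXiv version of March 2022.

## 2. Related Work

### 2.1. Exact proximal gradient

Without errors, the standard analysis rests on a one-step inequality of Beck and Teboulle [3]. The compact proofs in [4, Thm. 10.16] and [5, Thm. 8.5] derive it from the quadratic growth of a strongly convex surrogate.

Our estimates are classical when taken one at a time. Expanded, (4.1) below consists of the descent lemma and the gradient inequality, and the second half of (4.2) is the three-point property of Chen and Teboulle [6]. Reading smoothness as the convexity of a difference is the viewpoint of Bauschke, Bolte and Teboulle [7]. We prove these estimates in place. What we contribute is an arrangement in which no calculation is needed to connect them, even with both errors present.

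For acceleration we use the usual test point [3, 4] and the energy of Chambolle and Dossal [8].

### 2.2. Separate estimates for the two steps

Durmus, Majewski and Miasojedow [9] and Salim, Korba and Luise [10] analyze splitting schemes in Wasserstein space through one distance inequality per substep. Lemmas 6 and 7 of [10] are the nearest precedent we know for our two inequalities. They concern exact steps, contain squared gradient norms, and evaluate the smooth part at the old iterate, so a further estimate is needed to combine them.

### 2.3. Approximate proximal gradient

Schmidt, Le Roux and Bach [2] obtained rates under (1.2)–(1.3). Their Lemma 2 converts (1.3) into an $\epsilon$-subgradient inclusion with an auxiliary vector of bounded norm. Their Lemma 1 then solves a recursion involving all earlier iterates. Aujol and Dossal [11] extended this analysis to other momentum sequences.

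Atchadé, Fort and Moulines [12, Thm. 3] keep signed gradient errors but take exact proximal steps. Li and Wang [13, Thm. 2.21] give a short proof of an inexact one-step inequality. They assume exact gradients and a criterion stronger than (1.3), under which no residual term occurs.

The closest work is [1], to which the bounds in Theorems 1 and 2 are due. It follows the surrogate argument of [4], and it contains the only earlier proof of Theorem 1 known to us.

## 3. Main Results

### 3.1. Setup and algorithms

**Assumption 1.**

- $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex.
- $g:\mathbb R^n\to\mathbb R$ is convex and differentiable, $\nabla g$ is $L$-Lipschitz, and $0<s\le1/L$.
- $f$ has a minimizer; $x^\star$ denotes any one of them.

This assumption is in force throughout. The point $\overline x^{k+1}$ is then well defined [14], and (1.3) makes $f(x^{k+1})$ finite. The initial point $x^0$ is arbitrary. We define the residual and the combined error by

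$$
r^{k+1}:=x^{k+1}-\overline x^{k+1},\qquad \nu^k:=\epsilon_1^k-\frac1s\,r^{k+1}.
$$

### 3.2. Error models

The errors are arbitrary. This covers both the absolute and the relative error model of [1], including the smaller stepsizes $s\le1/(L+\delta)$ prescribed there for the latter.

Condition (1.3) is the one used in the proofs of [1] and in [2]. The definition printed in the introduction of [1] differs from it by a factor $s$. With that definition, $\epsilon_2^k$ must be replaced by $\epsilon_2^k/s$ in the bounds (see Appendix A).

**Lemma 1 (One step).** *For every $k\ge0$ and every $z$ with $h(z)<\infty$,*

$$
f(x^{k+1})-f(z)\le\epsilon_2^k+(\nu^k)^\top(z-x^{k+1})+d(z,y^k)-d(z,x^{k+1})-\frac1{2s}\|r^{k+1}\|^2. \tag{3.1}
$$

*Proof.* See Section 4.1.

### 3.3. Approximate proximal gradient

**Theorem 1 (Basic algorithm; [1, Thm. 1]).** *If $y^i=x^i$ for all $i$, then for every $k\ge0$,*

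$$
\begin{aligned}
f\Big(\frac1{k+1}\sum_{i=0}^kx^{i+1}\Big)-f(x^\star)\le\frac1{k+1}\Big[&\sum_{i=0}^k\epsilon_2^i+\sum_{i=0}^k\Big(\epsilon_1^i-\frac1sr^{i+1}\Big)^{\!\top}(x^\star-x^{i+1})+\frac1{2s}\|x^\star-x^0\|^2\\
&-\frac1{2s}\sum_{i=0}^k\|r^{i+1}\|^2-\frac1{2s}\|x^\star-x^{k+1}\|^2\Big].
\end{aligned} \tag{3.2}
$$

*Proof.* See Section 4.2.

### 3.4. Accelerated approximate proximal gradient

Suppose that

$$
\alpha_0=1,\qquad \alpha_k\ge1,\qquad \alpha_k^2-\alpha_k\le\alpha_{k-1}^2\quad(k\ge1). \tag{3.3}
$$

This includes the three choices that appear in [1], namely $\alpha_k^2-\alpha_k=\alpha_{k-1}^2$, $\ \alpha_k^2-\alpha_k=\alpha_{k-1}$ and $\alpha_k=(k+2)/2$. It also includes $\alpha_k\equiv1$, which is the basic algorithm. Put

$$
u^0:=x^\star-x^0,\qquad u^{k+1}:=x^\star-x^{k+1}+(1-\alpha_k)(x^{k+1}-x^k).
$$

**Theorem 2 (Accelerated algorithm; [1, Thm. 4]).** *Under (1.4) and (3.3), for every $k\ge0$,*

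$$
f(x^{k+1})-f(x^\star)\le\frac1{\alpha_k^2}\Big[\sum_{i=0}^k\alpha_i^2\epsilon_2^i+\sum_{i=0}^k\alpha_i\Big(\epsilon_1^i-\frac1sr^{i+1}\Big)^{\!\top}u^{i+1}+\frac1{2s}\|x^\star-x^0\|^2\Big]. \tag{3.4}
$$

*Proof.* See Section 4.3.

The right-hand sides of (3.2) and (3.4) involve the iterates. The next result removes them for both algorithms.

**Corollary 2.1 (Explicit bounds).** *Under (1.4) and (3.3), let*

$$
c_i:=\alpha_i\Big(s\|\epsilon_1^i\|+\sqrt{2s\epsilon_2^i}\Big),\qquad
R_k:=\sum_{i=0}^kc_i+\Big(\|x^\star-x^0\|^2+\sum_{i=0}^kc_i^2\Big)^{1/2}.
$$

*Then*

$$
f(x^{k+1})-f(x^\star)\le\frac{R_k^2}{2s\alpha_k^2},
\qquad\text{and, if }\alpha_i\equiv1,\qquad
f\Big(\frac1{k+1}\sum_{i=0}^kx^{i+1}\Big)-f(x^\star)\le\frac{R_k^2}{2s(k+1)}.
$$

*Proof.* See Section 4.4.

Since $R_k\le\|x^\star-x^0\|+2\sum_{i\le k}c_i$, this implies Propositions 1 and 2 of [2]: take $s=1/L$, with $\alpha_k\equiv1$ and $\alpha_k=(k+2)/2$ respectively. The deterministic corollaries of [1] have a different form. They lead to explicit estimates by discarding second-order error terms, whereas Corollary 2.1 accounts for those terms and adds no hypothesis on the errors.

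## 4. Proofs

### 4.1. Proof of Lemma 1

Write $x,p,y,w$ for $x^{k+1},\overline x^{k+1},y^k,w^k$. Put $\tilde g(z):=g(z)+(\epsilon_1^k)^\top z$, so that $w=y-s\nabla\tilde g(y)$. We claim that

$$
\tilde g(x)-d(x,w)\;\le\;\tilde g(y)-d(y,w)\;\le\;\tilde g(z)-d(z,w)+d(z,y), \tag{4.1}
$$

$$
h(x)+d(x,w)-\epsilon_2^k\;\le\;h(p)+d(p,w)\;\le\;h(z)+d(z,w)-d(z,p). \tag{4.2}
$$

Both right-hand members are convex in $z$, because any difference $d(\cdot,a)-d(\cdot,b)$ is affine.

*Gradient step.* The function $\tilde g-d(\cdot,w)$ has zero gradient at $y$. It is concave, since $(\nabla g(a)-\nabla g(b))^\top(a-b)\le\|a-b\|^2/s$, so $y$ maximizes it. Adding $d(\cdot,y)$ makes it convex and leaves its value and gradient at $y$ unchanged, so $y$ minimizes the sum. This proves (4.1).

*Proximal step.* The first inequality in (4.2) is (1.3). Call the right-hand member $\phi(z)$. Since $p$ minimizes $\phi+d(\cdot,p)$, for $0<t\le1$ we have

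$$
0\le\phi\big(p+t(z-p)\big)-\phi(p)+t^2d(z,p)\le t\,[\phi(z)-\phi(p)]+t^2d(z,p).
$$

Dividing by $t$ and letting $t\to0$ gives $\phi(p)\le\phi(z)$. This proves (4.2).

Now add (4.1) and (4.2). In the outer members the terms containing $w$ cancel, leaving

$$
f(x)-f(z)\le\epsilon_2^k+(\epsilon_1^k)^\top(z-x)+d(z,y)-d(z,p).
$$

This is (3.1), because $z-p=(z-x)+r^{k+1}$ gives

$$
d(z,p)=d(z,x)+\frac1s(r^{k+1})^\top(z-x)+\frac1{2s}\|r^{k+1}\|^2 .\qquad\square
$$

### 4.2. Proof of Theorem 1

Take $z=x^\star$ in (3.1) and sum over the steps $i=0,\dots,k$. As $y^i=x^i$, the terms $d(x^\star,x^i)-d(x^\star,x^{i+1})$ telescope. Hence $\sum_{i=0}^k[f(x^{i+1})-f(x^\star)]$ is at most the bracket in (3.2). Divide by $k+1$ and use the convexity of $f$. $\square$

### 4.3. Proof of Theorem 2

Let $v^i:=f(x^i)-f(x^\star)$ for $i\ge1$, and define

$$
E_0:=\frac{\|u^0\|^2}{2s},\qquad
E_{k+1}:=\alpha_k^2v^{k+1}+\sum_{i=1}^k(\alpha_{i-1}^2-\alpha_i^2+\alpha_i)\,v^i+\frac{\|u^{k+1}\|^2}{2s}.
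$$

Every term here is nonnegative, by (3.3). The point $z=\alpha_k^{-1}x^\star+(1-\alpha_k^{-1})x^k$ satisfies

$$
\alpha_k(z-y^k)=u^k,\qquad\alpha_k(z-x^{k+1})=u^{k+1},\qquad\alpha_k^2\,[f(z)-f(x^\star)]\le(\alpha_k^2-\alpha_k)\,v^k,
$$

by (1.4) and the convexity of $f$. For $k=0$ we have $z=x^\star$, and the last right-hand side is read as $0$. Multiplying (3.1) by $\alpha_k^2$ therefore gives

$$
E_{k+1}-E_k\le\alpha_k^2\epsilon_2^k+\alpha_k(\nu^k)^\top u^{k+1}-\frac{\alpha_k^2}{2s}\|r^{k+1}\|^2. \tag{4.3}
$$

Drop the last term, sum over the steps $0,\dots,k$, and use $\alpha_k^2v^{k+1}\le E_{k+1}$. $\square$

### 4.4. Proof of Corollary 2.1

Taking $z=x$ in (4.2) gives

$$
\|r^{k+1}\|^2\le2s\epsilon_2^k. \tag{4.4}
$$

Put $a=\alpha_ks\|\epsilon_1^k\|$, $b=\alpha_k\sqrt{2s\epsilon_2^k}$ and $\rho=\alpha_k\|r^{k+1}\|$, so that $\rho\le b$ and $a+b=c_k$. Let $V_k:=\sqrt{2sE_k}$, which is at least $\|u^k\|$. By (4.3) and Cauchy–Schwarz,

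$$
V_{k+1}^2\le V_k^2+b^2+2(a+\rho)V_{k+1}-\rho^2 .
$$

Thus $(V_{k+1}-a-\rho)^2\le V_k^2+a^2+2a\rho+b^2\le V_k^2+c_k^2$, and so

$$
V_{k+1}\le c_k+\sqrt{V_k^2+c_k^2}.
$$

We have $V_0=\|x^\star-x^0\|$, and $\sqrt{(A+B)^2+c^2}\le A+\sqrt{B^2+c^2}$ for $A,B\ge0$. Induction now gives $V_{k+1}\le R_k$.

The first bound follows from $E_{k+1}\ge\alpha_k^2v^{k+1}$. If $\alpha_i\equiv1$, then $E_{k+1}\ge\sum_{i=0}^kv^{i+1}$, and the convexity of $f$ gives the second. $\square$

## 5. Conclusions

The main theorem of [1] follows by adding (4.1) to (4.2) and telescoping. The gradient error enters only through the definition of $\tilde g$, and the proximal error only through (1.3). A change of test point gives the accelerated bound, and one quadratic inequality per step makes both bounds explicit.

## Appendix A. Normalization of the proximal error

Equation (1.7) of [1] measures suboptimality for $sh+\frac12\|\cdot-w^k\|^2$, which is $s$ times the objective in (1.3). A tolerance $\epsilon$ in that sense is a tolerance $\epsilon/s$ in (1.3), so our results apply after this substitution.

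The substitution cannot be omitted. Take $n=1$, $g=0$, $L=1$, $h=|\cdot|$, $s=1/4$, $x^0=x^\star=0$, $\epsilon_1^0=0$ and $x^1=1$. Then $r^1=1$, and (3.2) with $k=0$ reads $1\le\epsilon_2^0$. The suboptimality of $x^1$ is $3$ in the sense of (1.3), but only $3/4$ in the other sense.

## Appendix B. Random errors

Theorems 2 and 3 of [1] are deduced there from (3.2) by treating the terms $(\nu^i)^\top(x^\star-x^{i+1})$ as martingale differences. We do not reprove them, because they fail as printed in the arXiv version. We make no claim about Theorem 5 of [1].

For a counterexample, let $g(x)=x^2/2$, let $h$ be the indicator of $[0,\infty)$, and take $s=L=x^0=1$. Use exact proximal steps and independent uniform signs $\epsilon_1^k$. Then $x^\star=0$ and $x^{k+1}=\max\{0,-\epsilon_1^k\}$. Each $\epsilon_1^k$ is centered, bounded, and independent of $x^k$ and the past, and $|x^k|\le|x^0|$ always. The hypotheses of both theorems therefore hold. They assert a bound of order $k^{-1/2}$ with probability bounded away from zero, yet $f(\frac1k\sum_{i=1}^kx^i)\to1/8$ almost surely.

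The decomposition used in [12] gives a valid statement with one extra term.

**Proposition B.1.** *Run the basic algorithm from a fixed $x^0$, and let $\mathcal F_i$ be the history before step $i$. Suppose that $\mathbb E[\nu^i\mid\mathcal F_i]=0$ and $\|\epsilon_1^i\|+\sqrt{2\epsilon_2^i/s}\le\sigma$ for all $i$, where $\sigma$ is a constant. Fix $k\ge1$ and $D,\gamma>0$. Outside an event of probability at most $e^{-\gamma^2/2}$, if $\|x^i-x^\star\|\le D$ for all $i<k$, then*

$$
f\Big(\frac1k\sum_{i=1}^kx^i\Big)-f(x^\star)\le\frac1k\sum_{i=0}^{k-1}\epsilon_2^i+\frac{\gamma\sigma D}{\sqrt k}+\frac{D^2}{2sk}+s\sigma^2 .
$$

*Proof.* Let $q^i$ be the result of an error-free step from $x^i$; it is $\mathcal F_i$-measurable. Lemma 1 without errors, at $z=x^\star$, gives $\|q^i-x^\star\|\le\|x^i-x^\star\|$. The map $\operatorname{prox}_{sh}$ is $1$-Lipschitz [14], so (4.4) gives $\|q^i-x^{i+1}\|\le s\sigma$. It also gives $\|\nu^i\|\le\sigma$. Hence

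$$
(\nu^i)^\top(x^\star-x^{i+1})\le(\nu^i)^\top(x^\star-q^i)+s\sigma^2 .
$$

The variables $(\nu^i)^\top(x^\star-q^i)\,\mathbf 1\{\|x^i-x^\star\|\le D\}$ are martingale differences bounded in absolute value by $\sigma D$. By Azuma's inequality [15], a sum of $k$ such variables exceeds $\gamma\sigma D\sqrt k$ with probability at most $e^{-\gamma^2/2}$. Substitute this in (3.2), with $k-1$ in place of $k$. $\square$
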